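# Fastest Distributed Consensus Averaging with Parallel Nodes: The Trade-off Between Network Size and Convergence Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Replacing a node of a path by parallel copies can speed up distributed averaging. This paper determines how the speed-up can depend on the number of copies in an arbitrary connected network with symmetric weights. Let $T(N)$ be the best relaxation time when an $n$-node network may grow to $N$ nodes, and put $\ell=\operatorname{arccosh}\sqrt{N/n}$. We prove that $\ell^2T(N)$ is nondecreasing up to an absolute constant factor, which tends to one when $N/n$ and $T$ are large. Conversely, every continuous nonincreasing curve obeying this law on a bounded range of budgets is attained by some network, up to a change of time scale and absolute constant factors.**

**For real multiplicities and stochastic weight matrices, the law holds at every budget with the sharp factor one, apart from an additive constant in the square root of the relaxation time. For planar networks, or networks excluding any fixed minor, we also give a formula for $T(N)$. It is correct up to constants for $N\ge 2n$, and asymptotically exact when $N/n$ and $T$ are large.**

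## I. INTRODUCTION

On a fixed network, the fastest symmetric averaging weights solve a semidefinite program [2]. So does the fastest mixing Markov chain [3]. Jafarizadeh [1] studied chains of rhombuses, which are paths with some nodes replaced by parallel copies. He observed that the copies can accelerate consensus, and proposed extending this effect to general topologies. The basic question is then how much speed a given number of additional nodes can buy.

By symmetry, a node with several copies acts as a heavier node [4]; see [5] for the corresponding reduction when the copies form a clique. Choosing the copies therefore amounts to choosing a stationary distribution together with the weights. This joint problem is not convex.

Olshevsky and Tsitsiklis [6] noted that very uneven stationary distributions allow very fast convergence. The closest earlier result is the almost mixing theorem of Olesker-Taylor and Zanetti [7]. For any target distribution $\mu$, it gives a reversible chain with stationary distribution $\pi\ge(1-\varepsilon)\mu$ and relaxation time at most $12\,\mathrm{diam}^2/\varepsilon$. Lower bounds in terms of distances follow from [8, 9]. These results compare the optimum with distances in the graph, and on a given graph they can be far from tight.

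Here the optimum at one budget is compared with the optimum at any other budget on the same graph. The resulting law holds on every connected network, and up to constants it is the only restriction on the trade-off. In the setting of [7], it says that the optimal gap divided by $\operatorname{artanh}^2\sqrt\varepsilon$ is nonincreasing in $\varepsilon$, up to a relative error that vanishes with the gap.

The proof reads the marginal cost of speed from a semidefinite dual solution. As in [10, 11], that solution is an embedding of the graph. We bound the marginal cost by testing the eigenvalue equation of the embedding against a hyperbolic dilation, in the manner of a Rellich–Pohozaev identity. Negative weights need a separate argument, based on entropy and Bernstein's inequality.

Section II sets up the problem, Section III states the results, and Section IV proves them. Section V concludes, and Appendix A treats rounding to integers.

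## II. PRELIMINARIES

### *A. Distributed Consensus*

Let $G=(\mathcal V,\mathcal E)$ be a connected graph with $n\ge2$ nodes and graph distance $d$. A weight matrix is a symmetric $W$ with $W\mathbf 1=\mathbf 1$ whose off-diagonal entries vanish outside $\mathcal E$. Its *relaxation time* is $1/(1-SLEM)$, where $SLEM=\|W-\mathbf 1\mathbf 1^T/n\|<1$.

We consider two classes. The *signed* class allows entries of either sign, as in [1, 2]. The *stochastic* class requires all entries to be nonnegative, as in [3]. Statements hold for each class unless one is named. The letter $C$ denotes absolute constants.

For a positive integer vector $m$, the network $G[m]$ has $m_v$ mutually nonadjacent copies of each node $v$. Copies of adjacent nodes are adjacent. A chain of rhombuses is a path with $m=(1,n_1,1,n_2,\dots,1)$. Write $|m|=\sum_v m_v$. If each copy of $v$ starts with the value of $v$ multiplied by $|m|/(nm_v)$, then $G[m]$ computes the original average.

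Let $T(G,N)$ be the least relaxation time over all $m$ with $|m|\le N$ and all weight matrices on $G[m]$.

### *B. Symmetry of Parallel Nodes*

Since $SLEM$ is convex, we may average $W$ over permutations of the copies [4]. All edges between copies of $u$ and $v$ then carry one weight $w_{uv}/(m_um_v)$. Let $M=\operatorname{diag}(m)$, and let $L$ be the Laplacian of the weights $w$ on $G$. Put

$$L[f]=\sum_{uv\in\mathcal E}w_{uv}\|f_u-f_v\|^2,\qquad Q_m(f)=\min_c\sum_v m_v\|f_v-c\|^2 .$$

The spectrum of $W$ consists of the spectrum of $I-M^{-1}L$ and the *copy eigenvalues* $1-L_{vv}/m_v$, each with multiplicity $m_v-1$.

Now allow real masses $m\ge0$. A *design of rate* $\gamma\in(0,1]$ is a pair $(m,L)$ with

$$\gamma\,Q_m(f)\le L[f]\le(2-\gamma)\sum_v m_vf_v^2\qquad\text{for all }f\in\mathbf R^n. \tag{1}$$

In the stochastic class we also require $w\ge0$ and $L_{vv}\le m_v$. Rows of $L$ vanish at nodes of zero mass. On the other nodes, (1) says that $I-M^{-1}L$ has $SLEM\le1-\gamma$. This matrix is reversible for $\pi=m/|m|$.

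Fix a probability vector $\mu$ and define

$$K(\gamma)=\min\{|m|:\ (m,L)\text{ has rate }\gamma,\ m\ge\mu\},\qquad \tau(\ell)=\min\{1/\gamma:\ K(\gamma)\le\cosh^2\ell\}.$$

By compactness, these minima are attained when finite. Equivalently, $\tau(\ell)$ is the best relaxation time subject to $\pi\ge(1-\varepsilon)\mu$, where $\varepsilon=\tanh^2\ell$.

Appendix A proves the following comparison, which accounts for the copy eigenvalues. The main case is $m^0=\mathbf 1$.

**Lemma 1.** *Let $m^0$ be a positive integer vector with no entry above $|m^0|/2$. Put $\mu=m^0/|m^0|$ and $N=|m^0|\cosh^2\ell$. Then*

*(a) $\tau(\ell)\le T(G[m^0],N)\le16\,\tau(\ell)$;*

*(b) $T(G[m^0],3JN)\le(1+1/J)(\tau(\ell)+16)$ for every integer $J\ge1$.*

We also need the standard Chebyshev bound [8, 9].

**Lemma 2.** *Let a design have rate $\gamma=1-1/\cosh\theta$, so that $\gamma\le\theta^2/2$. If sets $A,B$ have $\pi$-measures $\alpha,\beta>0$, and $d(A,B)>k$ for an integer $k\ge0$, then*

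$$\cosh^2(k\theta)\le\frac{(1-\alpha)(1-\beta)}{\alpha\beta}.$$

*Proof.* Apply the Chebyshev polynomial of degree $k$ to $(\cosh\theta)(I-M^{-1}L)$, and call the result $P$. It multiplies constants by $\cosh k\theta$ and has norm at most one on their orthogonal complement in $L^2(\pi)$. Hence

$$0=\langle\mathbf 1_A,P\mathbf 1_B\rangle_\pi\ge\alpha\beta\cosh k\theta-\sqrt{\alpha(1-\alpha)\beta(1-\beta)}.\qquad\blacksquare$$

In particular, if two sets at distance $2R$ both have $\pi$-measure at least $1/(2\cosh^2\ell)$, then

$$1/\gamma\ge(2R-1)^2/(2\ell^2). \tag{2}$$

### *C. Semidefinite Programming*

Fix a probability vector $\rho$. In the definition of $K(\gamma)$, replace the left inequality of (1) by

$$L[f]\ge\gamma\sum_v m_vf_v^2\qquad\text{whenever }\rho^Tf=0 .$$

The result is a semidefinite program $\mathrm P(\rho,\gamma)$. Its feasible points are designs, so its value is at least $K(\gamma)$. Every design of rate $\gamma$ with $m\ge\mu$ is feasible for $\rho=\pi$.

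Write the two matrix multipliers as Gram matrices, and multiply all multipliers by $\gamma$. A dual feasible point, or *certificate*, then consists of vectors $x_v,y_v\in\mathbf R^n$ and numbers $g_v\ge0$ such that $\sum_v\rho_vx_v=0$ and

$$\|x_u-x_v\|^2\le\|y_u-y_v\|^2+g_u+g_v\qquad(uv\in\mathcal E), \tag{3}$$

$$p_v:=1+\|x_v\|^2-z_v\ge0,\qquad\text{where } z_v:=\frac{(2-\gamma)\|y_v\|^2+g_v}{\gamma}. \tag{4}$$

In the signed class, $g=0$ and (3) is an equality. The dual objective is $\sum_v\mu_vp_v$.

The dual is strictly feasible. For small $t>0$, take $x_v=t(e_v-\rho)$ and $y_v=te_v$, with $g_v=t^2$ in the stochastic class. By strong duality [12], whenever the dual value is finite, $\mathrm P(\rho,\gamma)$ is feasible and has the same value.

## III. MAIN RESULTS

### *A. The Law of Diminishing Returns*

**Theorem 1 (real multiplicities).** *Let $G$ be connected, let $\mu$ be any probability vector, and let $0<\ell_1\le\ell_2$.*

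*(a) In the stochastic class, and also in the signed class when $G$ is a tree,*

$$\ell_1\sqrt{\tau(\ell_1)}\ \le\ \ell_2\left(\sqrt{\tau(\ell_2)}+6\right).$$

*(b) In the signed class on any $G$,*

$$\ell_1\sqrt{\tau(\ell_1)}\ \le\ \Big(1+\frac{C}{\sqrt{1+\ell_1}}\Big)\,\ell_2\left(\sqrt{\tau(\ell_2)}+C\right).$$

*(c) Let $G$ be a path with $2R$ edges, and let $\mu$ put mass $1/2$ on each end. Then, in both classes and for every $\ell>0$,*

$$2(R-\tfrac12)^2\le\ell^2\tau(\ell)\le2R^2+\tfrac32\ell^2 .$$

Letting $R\to\infty$ in (c) shows that the ratio $\ell_2/\ell_1$ in (a) cannot be reduced for any pair of budgets.

**Theorem 2 (parallel nodes).** *Let $G$ be connected, let $n<N_1\le N_2$, and put $\ell_i=\operatorname{arccosh}\sqrt{N_i/n}$. In both classes,*

$$T(G,N_2)\le T(G,N_1)\le C\,(\ell_2/\ell_1)^2\,T(G,N_2).$$

*For every $\delta>0$, the constant $C$ can be replaced by $1+\delta$ once $N_1/n$ and $T(G,N_2)$ exceed a number that depends only on $\delta$.*

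For $N\le2n$, the quantity $\ell^2$ is comparable to $(N-n)/n$. In that range the rate grows at most linearly in the number of added nodes, up to a constant. For large $N/n$ we have $\ell\sim\frac12\log(N/n)$. So, in the regime of the last sentence of the theorem, replacing $N/n$ by its square root costs a factor of at most $4+o(1)$.

### *B. All Possible Trade-off Curves*

**Theorem 3.** *Let $F:[0,\Lambda]\to(0,\infty)$ be continuous and nonincreasing, with $\ell^2F(\ell)$ nondecreasing. There are a connected graph $G$, on some number $n$ of nodes, and a number $A>0$ such that in both classes*

$$C^{-1}A\,F(\ell)\le T(G,n\cosh^2\ell)\le C\,A\,F(\ell)\qquad(0\le\ell\le\Lambda).$$

*The constant $C$ does not depend on $F$ or $\Lambda$.*

Theorems 2 and 3 together describe all trade-off curves, up to scale and constant factors. For example, one network can alternate any finite number of times between ranges of budgets in which copies give only a bounded gain and ranges in which they give the largest possible gain.

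### *C. Planar and Minor-Free Networks*

For $N>n$, let $r=r(G,N)$ be the least positive number such that some node $o$ satisfies

$$\sum_v\cosh^2\big(d(o,v)/r\big)\le N .$$

**Theorem 4.** *Fix $h$. Let $G$ be connected with no complete minor on $h$ nodes, and let $N\ge2n$. In both classes, $T(G,N)$ equals $1+r^2$ up to factors depending only on $h$. Uniformly over such graphs,*

$$T(G,N)=(2+o(1))\,r^2\qquad\text{as }N/n\to\infty\text{ and }r\to\infty.$$

Table 1 gives examples, beginning with the path considered in [1]. Some restriction on $G$ is needed: bounded-degree expanders have $T(G,2n)=O(1)$, while $r(G,2n)$ has order $\log n$.

| Network | Leading term of $T(G,N)$ |
|---|---|
| Path or cycle on $n$ nodes | $2n^2/\log^2(N/n)$ |
| $k\times k$ grid | $8k^2/\log^2(N/n)$ |
| Complete binary tree of depth $k$ | $8k^2/\log^2(N/n)$ |

Table 1. Optimal relaxation times when $N/n\to\infty$ and $\log(N/n)=o(\operatorname{diam}G)$.

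## IV. PROOFS OF MAIN RESULTS

### *A. Certificates and the Marginal Cost of Speed*

For a certificate, define $a_v\ge0$ by $\|x_v\|=\sinh a_v$. Then (4) reads $p_v+z_v=\cosh^2a_v$.

**Lemma 3.** *If $\gamma<2/3$, every certificate satisfies*

$$|a_u-a_v|\le\vartheta:=\sqrt{4\gamma/(2-3\gamma)}\qquad(uv\in\mathcal E).$$

*Consequently, for any node $o$ and any $r>0$,*

$$\sum_v\mu_v\cosh^2\big(d(o,v)/r\big)\le\cosh^2\ell\quad\Longrightarrow\quad\tau(\ell)\le2r^2+\tfrac32. \tag{5}$$

*Proof.* By (3) and (4),

$$(\sinh a_u-\sinh a_v)^2\le\frac{2\gamma}{2-\gamma}(z_u+z_v)\le\frac{2\gamma}{2-\gamma}(\cosh^2a_u+\cosh^2a_v).$$

Put $\sigma=(a_u+a_v)/2$ and $\Delta=a_u-a_v$. The left side equals $2\cosh^2\sigma\,(\cosh\Delta-1)$, and the last bracket is at most $2\cosh^2\sigma\cosh\Delta$. Thus $\cosh\Delta\le(2-\gamma)/(2-3\gamma)$, which gives $\Delta^2\le\vartheta^2$.

For (5), take $1/\gamma=2r^2+3/2$, so that $\vartheta=1/r$, and take $\rho=e_o$. Every certificate has $a_o=0$, and hence $p_v\le\cosh^2(d(o,v)/r)$. Duality gives $K(\gamma)\le\cosh^2\ell$. ∎

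In particular, $K$ is finite on $(0,1/3]$. It is nondecreasing, so it is differentiable almost everywhere.

The next lemma deals with the nonconvexity. To bound $K'$ from below, it suffices to freeze $\rho$ at the stationary distribution of an optimal design.

**Lemma 4.** *Let $K$ be differentiable at $\gamma\in(0,1/3)$, and let $(m,L)$ attain $K=K(\gamma)$. There is a certificate of rate $\gamma$ for which $S:=\sum_vm_v\|x_v\|^2$ satisfies $\gamma K'(\gamma)\ge S$, and*

$$Lx=\gamma Mx,\qquad Ly=(2-\gamma)My, \tag{6}$$

$$m_vp_v=\mu_vp_v\ \text{ for all }v,\qquad\sum_v\mu_vp_v=K,\qquad\sum_vm_vz_v=S. \tag{7}$$

*Proof.* Take $\rho=\pi$. Every certificate of rate $\gamma'\le\gamma$ satisfies

$$\gamma'\sum_vm_vz_v\ \ge\ L[y]+\sum_vL_{vv}g_v\ \ge\ L[x]\ \ge\ \gamma S, \tag{8}$$

and therefore

$$\sum_v\mu_vp_v\le\sum_vm_vp_v=K+S-\sum_vm_vz_v\le K-(\gamma/\gamma'-1)S. \tag{9}$$

Let $\gamma_j\uparrow\gamma$. By duality there are certificates of rate $\gamma_j$ with objective at least $K(\gamma_j)-(\gamma-\gamma_j)^2$. By (9), their values $S_j$ satisfy $\limsup S_j\le\gamma K'(\gamma)$.

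Thus $x_v$ stays bounded at a node of positive mass. Lemma 3 and connectivity bound all the $x_v$, and (4) then bounds $y$ and $g$. A subsequence converges to a certificate of rate $\gamma$ with objective at least $K$ and with $S\le\gamma K'(\gamma)$.

For this limit, all inequalities in (8) and (9) are equalities, which gives (7). They also show that the positive semidefinite forms $L-\gamma Q_m$ and $(2-\gamma)M-L$ vanish on the coordinates of $x$ and of $y$, respectively. Since $\sum_vm_vx_v=0$, this gives (6). ∎

In the next two subsections we use this design and certificate, and we assume $K=\cosh^2\ell>1$.

### *B. Nonnegative Weights*

**Lemma 5.** *If all $w_{uv}\ge0$, then $(1+5\sqrt\gamma)\,S\ge\ell\sinh\ell\cosh\ell$.*

*Proof.* The dilation $a\mapsto\lambda a$ is generated by the smooth vector field

$$Z(x)=(a\coth a)\,x,\qquad\|x\|=\sinh a .$$

Its derivative is symmetric. The radial eigenvalue is $\varphi(a)=1+a\tanh a$. The other eigenvalue is $a\coth a$, which is at most $\varphi(a)$ because $a\le\sinh a\cosh a$.

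Write $\varphi_v=\varphi(a_v)$, and orient each edge so that $a_u\ge a_v$. Since $0\le\varphi'\le3/2$ and $\vartheta\le2\sqrt\gamma$, we have $0\le\varphi_u-\varphi_v\le3\sqrt\gamma$.

The segment from $x_v$ to $x_u$ lies in the ball of radius $\|x_u\|$. Integrating along it and using (3),

$$\langle Z(x_u)-Z(x_v),x_u-x_v\rangle\le\varphi_u\big(\|y_u-y_v\|^2+g_u+g_v\big). \tag{10}$$

For the first term on the right,

$$\begin{aligned}\varphi_u\|y_u-y_v\|^2&=\langle\varphi_uy_u-\varphi_vy_v,\,y_u-y_v\rangle+(\varphi_u-\varphi_v)\langle y_v,\,y_v-y_u\rangle\\&\le\langle\varphi_uy_u-\varphi_vy_v,\,y_u-y_v\rangle+5\sqrt\gamma\,(\|y_u\|^2+\|y_v\|^2).\end{aligned}$$

The remaining terms are at most $(\varphi_u+5\sqrt\gamma)g_u+(\varphi_v+5\sqrt\gamma)g_v$.

Multiply (10) by $w_{uv}\ge0$ and sum over the edges. Use (6), together with $L_{vv}\le(2-\gamma)m_v$ and $L_{vv}g_v\le m_vg_v$. After division by $\gamma$ this gives

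$$\sum_vm_va_v\sinh a_v\cosh a_v\le\sum_vm_vz_v(\varphi_v+5\sqrt\gamma).$$

On the other hand, $z_v=\cosh^2a_v-p_v$ and (7) give

$$\sum_vm_vz_v\varphi_v=S+\sum_vm_va_v\sinh a_v\cosh a_v-\sum_v\mu_vp_va_v\tanh a_v .$$

The common sum cancels, leaving

$$(1+5\sqrt\gamma)\,S\ge\sum_v\mu_vp_va_v\tanh a_v. \tag{11}$$

Define $\psi(\cosh^2b)=b\sinh b\cosh b$ for $b\ge0$, and $\psi=0$ on $[0,1]$. The function $\psi$ is convex, because $\psi'(\cosh^2b)=\frac12+b\coth2b$ is positive and increasing. Since $p_v\le\cosh^2a_v$, we have $p_va_v\tanh a_v\ge\psi(p_v)$. By Jensen's inequality and (7), the right side of (11) is at least $\psi(K)$. ∎

### *C. Signed Weights*

Inequalities on single edges cannot be summed against negative weights. We use an exact scalar equation instead.

**Lemma 6.** *In the signed class, $S\ge\sinh^2\ell$. If $\ell$ exceeds an absolute constant, then also*

$$(1+C\sqrt\gamma)\,S\ge(\ell-\sqrt\ell)\cosh^2\ell .$$

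*Proof.* First, $S\ge\sum_v\mu_v\|x_v\|^2\ge\sum_v\mu_v(p_v-1)=K-1$.

For the second bound put $b_v=1+\|x_v\|^2-\|y_v\|^2$. Every vector-valued function $x$ satisfies

$$\sum_vw_{uv}\|x_u-x_v\|^2=2\langle x_u,(Lx)_u\rangle-(L\|x\|^2)_u .$$

Since (3) is an equality, the left side is the same for $x$ and for $y$. Subtracting the two identities and using (6) gives

$$Lb=2\gamma M(p-\mathbf 1). \tag{12}$$

With $\kappa=\gamma/(2-\gamma)$ we have $b_v=\cosh^2a_v-\kappa z_v$. Hence

$$b_v\ge p_v,\qquad(1-\kappa)\cosh^2a_v\le b_v\le\cosh^2a_v .$$

Write $b_v=e^{2f_v}$ and $\Delta_{uv}=f_u-f_v$. By Lemma 3, on every edge

$$|\Delta_{uv}|\le\omega:=\vartheta-\tfrac12\log(1-\kappa)=\sqrt{2\gamma}\,\big(1+O(\sqrt\gamma)\big).$$

On the support of $m$, let $U=I-M^{-1/2}LM^{-1/2}$ and $\xi_v=\sqrt{m_vb_v}$. Then $\|U\|\le1$, and

$$f^TLb=\sum_{u,v}U_{uv}\xi_u\xi_v\,\Delta_{uv}\sinh\Delta_{uv}.$$

Bernstein's inequality [13, Ch. 11] states that if an entire function of exponential type at most $\omega$ is bounded by $B$ on the real line, then its $k$-th derivative is bounded there by $\omega^kB$. The function $t\mapsto\sum_{u,v}U_{uv}\xi_u\xi_ve^{it\Delta_{uv}}$ has type at most $\omega$ and is bounded by $\|\xi\|^2$. Therefore

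$$\Big|\sum_{u,v}U_{uv}\xi_u\xi_v\Delta_{uv}^k\Big|\le\omega^k\|\xi\|^2\qquad(k\ge1).$$

The power series of $\Delta\sinh\Delta$ has nonnegative coefficients, so $f^TLb\le\omega\sinh\omega\,\|\xi\|^2$.

Put $\beta=\sum_v\pi_vb_v$, so that $\beta\le1+S/K$. Pairing (12) with $f$ now gives

$$\sum_v\pi_vp_vf_v-\sum_v\pi_vf_v\le(1+C\sqrt\gamma)\,\beta .$$

By $b\ge p$, (7) and Jensen's inequality,

$$\sum_v\pi_vp_vf_v\ge\frac1{2K}\sum_v\mu_vp_v\log p_v\ge\tfrac12\log K\ge\ell-\log2,\qquad\sum_v\pi_vf_v\le\tfrac12\log\beta .$$

Let $\ell\ge1$. Whether $\beta\le\ell$ or $\beta>\ell$, it follows that

$$(1+C\sqrt\gamma)\,\beta\ge\ell-\log2-\tfrac12\log\ell .$$

Since $S/K\ge\beta-1$, the claim holds for all large $\ell$. ∎

### *D. Proof of Theorems 1 and 2*

Write $K(\gamma)=\cosh^2\ell(\gamma)$. Lemma 4 says that $2\gamma\,\ell'\sinh\ell\cosh\ell\ge S$. Hence, at almost every $\gamma<1/3$ with $\ell(\gamma)>0$,

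$$\Big(\frac1\ell+\frac{c_1}{(1+\ell)^{3/2}}\Big)\ell'\ \ge\ \frac1{2\gamma(1+c_2\sqrt\gamma)}\ =\ -\frac{d}{d\gamma}\log(\gamma^{-1/2}+c_2). \tag{13}$$

In case (a), Lemma 5 gives (13) with $c_1=0$ and $c_2=5$. That lemma covers signed designs on a tree, because applying $L\succeq0$ to the indicator of one side of an edge shows that the edge has nonnegative weight.

In case (b), Lemma 6 gives (13) with absolute constants. For bounded $\ell$ use $\coth\ell\le1/\ell+1$. For large $\ell$ use $1/(\ell-\sqrt\ell)\le1/\ell+2\ell^{-3/2}$.

Let $H(\ell)=\ell\exp(-2c_1/\sqrt{1+\ell})$, an increasing function. The left side of (13) is the derivative of $\log H(\ell(\gamma))$. The increment of a nondecreasing function is at least the integral of its derivative. Therefore

$$H(\ell(\gamma))\,(\gamma^{-1/2}+c_2)\quad\text{is nondecreasing on }(0,1/3]. \tag{14}$$

Put $\gamma_2=\min\{1/\tau(\ell_2),1/3\}$. Then $\ell(\gamma_2)\le\ell_2$ and $\gamma_2^{-1/2}\le\sqrt{\tau(\ell_2)}+1$. Define $\gamma_1\le\gamma_2$ by

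$$H(\ell_1)(\gamma_1^{-1/2}+c_2)=H(\ell_2)(\gamma_2^{-1/2}+c_2).$$

By (14), $\ell(\gamma_1)\le\ell_1$, so $\tau(\ell_1)\le1/\gamma_1$. Thus

$$H(\ell_1)\sqrt{\tau(\ell_1)}\le\ell_2\big(\sqrt{\tau(\ell_2)}+c_2+1\big),$$

which proves (a) and (b). Part (c) follows from (2), and from (5) with $o$ the midpoint and $r=R/\ell$. This proves Theorem 1.

For Theorem 2 take $\mu$ uniform. The displayed inequalities follow from Theorem 1, Lemma 1(a) and $\tau\ge1$.

For the last assertion, fix $J$ with $1/J\le\delta/2$, and define $\ell_0$ by $\cosh^2\ell_0=N_1/(3Jn)$. Then $\ell_0/\ell_1\to1$ as $N_1/n\to\infty$. Apply Lemma 1(b) at $\ell_0$, and Theorem 1 to the pair $\ell_0,\ell_2$. For every $t\ge\tau(\ell_2)$ we obtain

$$T(G,N_1)\le(1+\delta)(\ell_2/\ell_1)^2\,t, \tag{15}$$

provided that $N_1/n$ and $t$ are large in terms of $\delta$. Take $t=T(G,N_2)$. ∎

### *E. Proof of Theorem 3*

*Construction.* Choose $\ell_0\in(0,\Lambda]$ with $F(\ell_0)\ge F(0)/2$. Put $D(\ell)=\ell\sqrt{AF(\ell)}$, with $A$ chosen so that $D(\ell_0)$ is an integer and $AF(\Lambda)\ge1$. The function $D$ is continuous and nondecreasing. Put $R_i=2^iD(\ell_0)$. For each $i\ge1$ with $R_i\le D(\Lambda)$, choose $\ell_i$ with $D(\ell_i)=R_i$.

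For these indices and for $i=0$, let $P_i$ be a path with $2R_i$ edges. By Theorem 1(c), it has a stochastic design with mass at least $1/2$ at each end, total mass at most $\cosh^2\ell_i$, and relaxation time at most $4AF(\ell_i)$. Let $\mu_i$ be the stationary distribution of this design. It is positive, since a node of zero mass would separate the ends.

Let $P$ be the strong product of the paths $P_i$ and one single edge. Let $\mu$ be the product of the $\mu_i$ and the uniform distribution on that edge. We first estimate $\tau(\ell)$ for $(P,\mu)$.

*Lower bound.* Consider the two sets on which coordinate $i$ is an end of $P_i$. They are at distance $2R_i$. In any design with $m\ge\mu$ and $|m|\le\cosh^2\ell$, each has $\pi$-measure at least

$$\frac1{2\cosh^2\ell\cosh^2\ell_i}\ge\frac1{2\cosh^2(\ell+\ell_i)} .$$

By (2), $\tau(\ell)\ge R_i^2/\big(2(\ell+\ell_i)^2\big)$. If $\ell\ge\ell_0$, take the largest $i$ with $\ell_i\le\ell$, for which $R_i\ge D(\ell)/2$. Otherwise take $i=0$. In both cases $\tau(\ell)\ge AF(\ell)/32$.

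*Upper bound.* On each path with $\ell_i>\ell$, keep the design above, normalized to mass one. On each remaining path, apply (5) to $\mu_i$ with $o$ the midpoint, $r=2D(\ell)/\ell$ and budget parameter $R_i/r$. These parameters sum to at most $\ell$. On the single edge, use exact averaging.

Every factor now has relaxation time at most $10AF(\ell)$. The tensor product of their transition matrices is supported on $P$ and obeys the same bound. The product of their masses dominates $\mu$. Its total is at most $\cosh^2\ell$, since $\cosh s\cosh t\le\cosh(s+t)$ for $s,t\ge0$. Hence $\tau(\ell)\le10AF(\ell)$.

*Passing to a network.* Choose a positive integer vector $m^0$, symmetric in the single-edge coordinate, such that $\mu'=m^0/|m^0|$ is within a factor two of $\mu$ at every node. The map $(m,L)\mapsto(m-\mu+\mu',L/2)$ preserves total mass and loses at most a factor four in rate. The same holds with $\mu$ and $\mu'$ exchanged. Lemma 1(a) now proves the theorem for $G=P[m^0]$. ∎

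### *F. Proof of Theorem 4*

Take $\mu$ uniform, and put $K=N/n$. The upper bounds follow from (5), together with Lemma 1(a) or with (15) for $N_1=N_2$.

For the lower bounds we use the decomposition theorem of Klein, Plotkin and Rao [14], in its padded form [15]. For every $h$ there is $\beta_h$ with the following property. If $G$ has no complete minor on $h$ nodes and $k>0$, there is a random partition of $\mathcal V$ into sets of $d$-diameter at most $\beta_hk$ in which each node is *padded* with probability at least $1/2$. A node is padded when its ball of radius $k$ lies in its own part.

Take an optimal design with $|m|\le K$. Write its rate as $1-1/\cosh\theta_0$, allowing $\theta_0=\infty$. Put $\theta=\min\{\theta_0,1\}$ and $k=\lceil3/\theta\rceil\le4/\theta$.

Some partition has padded nodes of total $\pi$-measure at least $1/2$. Suppose every part had measure below $1/6$. Grouping parts would split the padded nodes into two sets of measure at least $1/6$, at distance greater than $k$. Lemma 2 would then give $\cosh3\le5$, which is false. So some part $B$ has $\pi(B)\ge1/6$.

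By Lemma 2, $\pi\{v:d(v,B)>j\}\le20e^{-2j\theta}$ for all integers $j\ge0$. Fix $o\in B$, so that $d(o,v)\le d(v,B)+4\beta_h/\theta$. Summing the tail and using $\mu\le K\pi$ gives

$$\sum_v\mu_ve^{2t\theta d(o,v)}\le\frac{C_hK}{1-t}\qquad(0<t<1),$$

where $C_h\ge1$ depends only on $h$.

Let $q=\log K/\log\big(C_hK/(1-t)\big)\le1$. By Jensen's inequality, $\sum_v\mu_ve^{2qt\theta d(o,v)}\le K$. Since $\cosh^2s\le e^{2s}$ for $s\ge0$, we get $r\le1/(qt\theta)$.

Thus either $r\le1/(qt)$, or $\theta=\theta_0$ and $T(G,N)\ge2/\theta^2\ge2(qtr)^2$. For $K\ge2$, the choice $t=1/2$ bounds $qt$ below in terms of $h$. For $K\to\infty$, the choice $t=1-1/\log K$ gives $qt\to1$. Together with $T\ge1$, this proves both lower bounds. ∎

## V. CONCLUSION

On every connected network, the return on parallel nodes is governed by the function $\operatorname{arccosh}^2\sqrt{N/n}$, and up to scale and constants every curve it permits occurs. For planar and minor-free networks with $N\ge2n$, the optimal time is determined up to constants by the distances from one node.

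One question remains open. With real multiplicities and negative weights on a graph with cycles, we obtain the sharp factor one only as the budget grows. We do not know whether Theorem 1(a) holds in that class at bounded budgets.

## APPENDIX A

(Proof of Lemma 1)

The networks obtained by adding copies to $G[m^0]$ are exactly the $G[m]$ with $m\ge m^0$. So Section II-B gives $\tau(\ell)\le T(G[m^0],N)$. For the upper bounds, scale a design of rate $\gamma=1/\tau(\ell)$ so that $m\ge m^0$ and $|m|\le N$. Note that $Q_m$ is nondecreasing in $m$.

*(a)* Let $m'=\lfloor m\rfloor$, so that $L\preceq4M'$. If an entry $m'_o$ exceeds the sum of the others, lower it to that sum. The hypothesis on $m^0$ preserves $m'\ge m^0$. After this change,

$$L[f]\le4\sum_{v\ne o}m'_v(f_v-f_o)^2\le8\sum_vm'_vf_v^2 .$$

In either case, $L'=L/8$ satisfies $(\gamma/8)Q_{m'}\preceq L'\preceq M'$. No entry of $m'$ exceeds $|m'|/2$, so testing with $e_v$ gives $L'_{vv}\ge\gamma m'_v/16$. All nontrivial eigenvalues on $G[m']$ therefore lie in $[0,1-\gamma/16]$. The stochastic constraints are preserved.

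*(b)* Lower $\gamma$ to $1/4$ if it is larger, so that $1/\gamma\le\tau(\ell)+4$. Put $\eta=4\gamma\le1$. For each $v$, choose a neighbor $u(v)$, add mass $\eta m_v$ at both $v$ and $u(v)$, and add weight $\eta m_v/2$ to the edge between them. Call the result $(m',L')$.

Then $|m'|\le3N$ and $L'-L\preceq M'-M$, so $L'\preceq(2-\gamma)M'$. Since $m'_v\ge(1+\eta)m_v$, we also have $L'_{vv}\ge(m'_v-m_v)/2\ge\gamma m'_v$. Finally,

$$Q_{m'}(f)\le(1+3\eta)\,Q_m(f)+2\eta\sum_vm_v(f_v-f_{u(v)})^2\le(1/\gamma+12)\,L'[f].$$

Take $m''=\lfloor Jm'\rfloor$ and $L''=\frac{J^2}{J+1}L'$. Because $Jm'_v\ge J$, we have $\frac{J^2}{J+1}m'\le m''\le Jm'$. The upper spectral bound and the stochastic constraints are preserved. The lower spectral bound and the bound on the copy eigenvalues lose at most a factor $1+1/J$. Hence $G[m'']$ has at most $3JN$ nodes and relaxation time at most $(1+1/J)(1/\gamma+12)$. ∎
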